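# A Few Rounds of Offers Remove the Price of Robustness in Flexible Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much freedom of choice must an operator withhold in order to be certain, rather than fairly confident, that the decisions of $n$ users satisfy a joint convex constraint? If all users receive their intervals at once, certainty can cost a factor $\sqrt n$ in width.

We determine this cost when the intervals are sent in $r$ rounds, with every user still choosing only once. For every convex constraint and every model of independent users, the cost is $O(n^{1/(2r)})$, and this order is optimal. More precisely, $r$ rounds take the $r$-th root of the gap between robust and stochastic flexibility, user by user. With logarithmically many rounds and a small violation probability, the cost approaches its optimal value $2$. When users are served one at a time, we identify all achievable widths: they form a convex set with the same volume as the feasible set.

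## I. INTRODUCTION

Flexible optimization, proposed by Simonetto [1] after work on weak control [2], gives each user an interval of decisions to choose from. The operating envelopes of distribution grids serve the same purpose [3], [4]. Two formulations appear in [1]. The robust one is safe whatever the users do, but its intervals can be very short. The chance-constrained one is more generous, but it may fail, and it relies on a behavioral model or on repeated questioning. The workflow of [1] recovers safety by projecting back onto the robust feasible set, so it cannot get beyond that set.

This paper asks whether the stochastic amount of flexibility can be delivered with the robust guarantee. We allow the operator one extra freedom: it may serve the users in a few batches, and position later intervals after seeing earlier choices. All widths are promised in advance, and no user has to coordinate with another.

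Classical results derive probabilistic guarantees from deterministic constraints [5], [6]. We need the opposite direction. Bertsimas and Goyal [7] compare robust and stochastic *costs*, within a factor $2$, for two-stage linear problems with symmetric nonnegative right-hand sides. Adjustable uncertainty sets with causal feedback are optimized over affine policies in [8]. Updating the offered flexibility after each commitment appears in scheduling [9] and load aggregation [10], while [4] enlarges envelopes by having some users coordinate. We are not aware of an earlier bound on guaranteed widths in terms of the number of rounds.

The contributions are as follows.

**[1]** We determine the trade-off between rounds and guaranteed flexibility for arbitrary convex constraints, up to constants (Theorems 1 and 2). We also show that affine feedback cannot achieve it.

**[2]** We solve the problem exactly when there is one user per round (Theorem 3).

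**[3]** We give protocols that need one convex program per round (Theorems 4 and 5).

Several tools are borrowed. Lemma 2 is a game version of the Ledoux–Talagrand contraction argument [11], and its use on the last batch follows Giné and Zinn [12]. Theorem 3(a) is a convex analogue of order shattering and the lex game [13], [14]. Fixing coordinates one by one in a convex set of large measure recalls [15]. Theorem 4 adapts the method of conditional expectations [16].

## II. PROBLEM FORMULATION

Let $X\subseteq\mathbb R^n$ be closed and convex, with coordinate $x_i$ chosen by user $i$. A bound on a convex cost can be included in $X$. Products, powers and inequalities of vectors are componentwise, and $[-\beta,\beta]=\prod_i[-\beta_i,\beta_i]$. The vector $v_D$ agrees with $v$ on $D$ and is zero elsewhere. Throughout, $\xi$ is uniform on $\{-1,1\}^n$ and independent of everything else.

### A. Deterministic approach, in rounds

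An *$r$-round protocol with flexibility* $\beta\ge0$ has a *schedule*, that is, a partition $B_1,\dots,B_r$ of the users into possibly empty batches. In round $j$, each user $i\in B_j$ is offered an interval $[c_i-\beta_i,c_i+\beta_i]$ and picks any $x_i$ in it. The center $c_i$ may depend on the choices made in earlier rounds.

The protocol is *safe* if $x\in X$ for all possible choices. In particular, the users may know the protocol and collude. Define

$$\mathcal F_r=\{\beta\ge0:\ \text{some safe } r\text{-round protocol has flexibility }\beta\}.$$

This set is closed under decreasing $\beta$. We have $b\in\mathcal F_1$ exactly when $x^b+[-b,b]\subseteq X$ for some $x^b$, which is the robust constraint of [1].

### B. Stochastic approach

A solution $y=(x,\beta)$ of the chance-constrained problem of [1] produces a random decision $Y=x+\beta z$, with $z\sim\mathcal D(y)$. We use only the following property, so the way $\mathcal D$ depends on $y$ is irrelevant.

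**Assumption 1.** The coordinates of $Y$ are independent, and $\mathbb P[Y\notin X]\le\delta<1/4$. ⋄

The nominal width $\beta$ is not a meaningful benchmark: if users always pick the center, every width satisfies the chance constraint. We measure instead the freedom they use. The *spread* of user $i$ is

$$\sigma_i=\tfrac12\inf\{|I|:\ I\text{ a compact interval},\ \mathbb P[Y_i\in I]>\tfrac12\}.$$

It equals $\beta_i$ for a user who picks a random endpoint, and $\beta_i/2$ for one who picks uniformly. We write

$$\bar\sigma=(1-2\sqrt\delta)\,\sigma .$$

**Example 1.** Users adjust their consumption on a shared feeder:

$$X_\theta=\Big\{x\in[-1,1]^n:\ \Big|\sum_i x_i\Big|\le\theta n\Big\},\qquad(\delta n)^{-1/2}\le\theta\le1 .$$

The best common robust flexibility is $\theta$. By Chebyshev's inequality, Assumption 1 holds for $Y=\xi$, which has $\sigma=\mathbf 1$. It also holds for $Y$ uniform on the cube. ⋄

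## III. SOLVING THE FLEXIBLE PROBLEM

### A. A few rounds

We first replace the user model by a simpler certificate. For $a\in X$, let

$$\|v\|_a=\inf\{t>0:\ a\pm v/t\in X\}.$$

**Lemma 1.** Under Assumption 1, there are $a\in X$ and $s\ge\bar\sigma$ such that

$$\mathbb E\|s\xi\|_a\le1. \tag{1}$$

Moreover, $s/\sqrt{2n}\in\mathcal F_1$. ⋄

*Proof.* See Appendix I.

The protocol lets each batch absorb the choices of the previous one. Given $q\in[0,1]^n$, assign the users to independent random rounds $J_i\in\{1,\dots,r\}$ with

$$\mathbb P[J_i\ge j]=q_i^{\,j-1},\qquad j=1,\dots,r. \tag{2}$$

Put $B_j=\{i:J_i=j\}$ and $R_j=\{i:J_i\ge j\}$, and define

$$Z_j=\{z_{B_j}:\ |z|\le qs\},\qquad U_j=\{u_{B_{j+1}}:\ |u|\le s\}.$$

Up to a fixed shift and scaling, the offers of round $j$ are centered at $u^{j-1}$, with $u^0=0$. The users deviate from these centers by some $z^j\in Z_j$. If $j<r$, the operator then picks a correction $u^j\in U_j$. We keep separate accounts for odd and even rounds, so that the outcome $v$ satisfies

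$$y^{-1}=y^0=0,\qquad y^j=y^{j-2}+z^j+u^j,\qquad v=y^{r-1}+y^{r-2}+z^r. \tag{3}$$

The key fact is that, on average over schedules, an adversarial deviation followed by its best correction does no more harm than random signs on the two batches involved. Within one account these pairs of batches are disjoint. This is why the loss does not grow with $r$.

**Theorem 1.** Let Assumption 1 hold and let $r\ge1$.

(a) For every $b\in\mathcal F_1$ with $b\le\bar\sigma$,

$$\tfrac14\,b^{1/r}\,\bar\sigma^{\,1-1/r}\in\mathcal F_r .$$

(b) In particular, $\tfrac14(2n)^{-1/(2r)}\,\bar\sigma\in\mathcal F_r$.

(c) If $0<\eta<1$ and $r\ge\eta^{-1}\ln(n/\eta)$, then $\frac{1-\eta}{2+\eta}\,\bar\sigma\in\mathcal F_r$. ⋄

*Proof.* See Appendix II.

By (a), a user who loses a factor $\Lambda_i=\bar\sigma_i/b_i$ in the robust formulation loses at most $4\Lambda_i^{1/r}$ with $r$ rounds. Neither the number nor the type of the constraints enters. The model $Y$ serves only as a benchmark, and the protocol remains safe if that model is wrong.

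### B. Optimality

**Theorem 2.** Fix $0<\delta<1/4$.

(a) In Example 1, a safe $r$-round protocol with flexibility $t\mathbf 1$ has $t\le2\theta^{1/r}$. This holds even if the batches are selected adaptively.

(b) In the same example, $t\le(1+\theta)/2$ for any number of rounds.

(c) If $n$ is a power of two, there is a polytope with $2n$ facets that satisfies Assumption 1 with $\sigma=\mathbf 1$ and has the following property. Every safe protocol whose centers are affine in the earlier choices obeys

$$\frac1n\sum_i\beta_i\le\sqrt{2\ln(2n/\delta)/n},$$

for any number of rounds. ⋄

*Proof.* See Appendix III.

For fixed $\delta$, part (a) matches Theorem 1(a) up to a constant. Taking $\theta=(\delta n)^{-1/2}$, the worst-case price of certainty is $\Theta(n^{1/(2r)})$, uniformly in $r$. Hence $\Theta(\log n)$ rounds are necessary and sufficient for a constant price. By (b), the limiting constant $1/2$ in Theorem 1(c) is optimal. By (c), nonlinear feedback is essential.

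### C. One user per round

For compact convex $C$, the Steiner symmetral in coordinate $k$ is

$$\mathrm{St}_kC=\{(x_{<k},t,x_{>k}):\ (x_{<k},c\pm t,x_{>k})\in C\text{ for some }c\}.$$

It is compact and convex, and has the same volume as $C$ [17].

**Theorem 3.** Let $X$ be nonempty, compact and convex, and let $W=\mathrm{St}_1\cdots\mathrm{St}_nX$. Serve the users one at a time in the order $1,\dots,n$.

(a) A flexibility $\beta\ge0$ can be offered safely if and only if $\beta\in W$.

(b) The achievable width vectors $2\beta$ form a convex set of volume $\mathrm{vol}(X)$. One of them satisfies

$$\prod_i2\beta_i\ge\frac{n!}{n^n}\,\mathrm{vol}(X),$$

and this constant is optimal.

(c) Let $Y$ be any random vector with $\mathbb P[Y\notin X]<1/2$. If, for each $i$, the law of $Y_i$ given $Y_{<i}$ almost surely has spread at least $\sigma_i$, then $\sigma/2\in W$. If these laws have densities at most $1/(2\tau_i)$, then $\tau/2\in W$. ⋄

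*Proof.* See Appendix IV.

Since $n!/n^n\ge e^{-n}$, sequential offers recover the volume of any feasible set up to a factor $e$ per user. No such bound holds for one round, as a thin diagonal strip shows. Part (c) attains the constant $1/2$ exactly, and it allows dependent users.

## IV. ALGORITHMS THAT ASK EACH USER ONCE

### A. Serving users as they arrive

Let $F:\mathbb R^n\to\mathbb R$ be convex, fix $(x,\beta)$, and let $\zeta$ be uniform on $[-1,1]^n$. When user $i$ arrives, let $\phi(t)$ be the expected value of $F$ with the served users at their actual choices, user $i$ at $t$, and every other user $k$ at $x_k+2\beta_k\zeta_k$. Offer a subinterval of $[x_i-2\beta_i,x_i+2\beta_i]$, of length $2\beta_i$, on which the maximum of $\phi$ is smallest.

**Theorem 4.** For every order of arrival and all choices, the outcome $\hat x$ satisfies $F(\hat x)\le\mathbb EF(x+2\beta\zeta)$. ⋄

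*Proof.* See Appendix V.

Suppose that $X=\{h_1\le0,\dots,h_m\le0\}$ with convex $h_l$. Take the Chernoff function $F=\sum_l\exp(h_l/\mu)$, with $\mu>0$. Then $\mathbb EF(x+2\beta\zeta)\le1$ is a *convex* constraint on $(x,\beta)$ that certifies safety with no model of the users. If each $h_l$ is a sum of univariate terms, as in the thermostat example of [1], the expectations factor into one-dimensional integrals.

### B. Serving users in batches

The corrections in the proof of Theorem 1 come from nested max–min problems, which we do not claim to solve efficiently. The following workflow uses convex programs instead. Fix $p\ge2$ and let $C_p=e\sqrt{2p}$.

---

**Flex-R: flexible optimization in $r$ rounds**

1. Take $(a,s)$ satisfying (1), and a robust box $x^b+[-b,b]\subseteq X$ with $b\le s$.
2. Draw the schedule (2) with $q=(b/s)^{1/r}$, where $0/0=0$.
3. In round $j$, offer each $i\in B_j$ the interval
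$$\frac{Ta_i+x_i^b+u_i^{j-1}+[-q_is_i,\,q_is_i]}{T+1}.$$
4. If $j<r$, choose $u^j\in U_j$ by one of two rules, with fixed tie-breaking.
   - *Public schedule*, $T=rC_p$: minimize $\|z^j+u\|_a$.
   - *Private schedule*, $T=3C_p$: minimize $\mathbb E_\xi\|y^{j-2}+z^j+u+(s\xi)_{R_{j+2}}\|_a^p$. Reveal each batch only in its own round.

---

**Theorem 5.** Flex-R has flexibility $b^{1/r}s^{1-1/r}/(T+1)$.

(a) Under the public rule, with probability at least $1-e^{-p}$ the schedule yields a safe protocol.

(b) Under the private rule, for every strategy of the users, the outcome lies in $X$ with probability at least $1-e^{-p}$. ⋄

*Proof.* See Appendix V.

Both guarantees rest only on the operator's own random draw. For polyhedral $X$, the public rule is one linear program per round. The private rule avoids the extra factor $r$.

## V. A NUMERICAL EXAMPLE

Take Example 1 with $n=10^4$ and $\theta=0.03$, so that the total must stay within $\pm300$. Give the first batch center $0$, and give each later batch the common center that cancels the running total. With flexibility $t\mathbf 1$, this is safe whenever $t|B_{j-1}|\le(1-t)|B_j|$ for all $j\ge2$ and $t|B_r|\le300$. The values below can be checked by hand. The upper bounds come from (8) in Appendix III and from Theorem 2(b).

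| Rounds | Batch sizes | Guaranteed $t$ | Upper bound |
|---|---|---|---|
| 1 | 10000 | 0.03 | 0.03 |
| 2 | 8200, 1800 | 1/6 | 0.206 |
| 3 | 5200, 3600, 1200 | 1/4 | 0.445 |
| 4 | 3700, 3600, 1800, 900 | 1/3 | 0.515 |

Four rounds make every interval eleven times wider, with the same hard guarantee.

## VI. CONCLUSIONS

Up to a constant factor, the conservatism of robust flexible optimization relative to independent random users comes from sending all offers at once. With $r$ rounds, the gap falls to its $r$-th root, and in general no further. Two questions remain open. The first is whether efficiently computable corrections can avoid the factor $r$ in Theorem 5(a). The second is whether $O(\log n)$ rounds can approach the constant $1/2$ when $\delta$ is fixed.

## APPENDIX I: PROOF OF LEMMA 1

We use two published moment bounds, from [18] and [19, Ch. 1] respectively. For any seminorm, any vectors $v_i$, and $N=\|\sum_i\xi_iv_i\|$,

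$$\mathbb EN^2\le2(\mathbb EN)^2,\qquad(\mathbb EN^p)^{1/p}\le\sqrt{p-1}\,(\mathbb EN^2)^{1/2}\quad(p\ge2). \tag{4}$$

*Reduction to signs.* Let $Q_i$ be the left-continuous quantile function of $Y_i$. For $0<t'<t<1/2$, the interval $[Q_i(t'),Q_i(t+\frac12)]$ has probability greater than $1/2$. Letting $t'\uparrow t$ gives

$$Q_i(t+\tfrac12)-Q_i(t)\ge2\sigma_i .$$

We can generate $Y$ by drawing independent uniform $t_i\in(0,\frac12)$, and letting the sign $\xi_i$ select $Q_i(t_i)$ or $Q_i(t_i+\frac12)$. By Fubini's theorem, some value of $(t_i)$ has conditional violation probability at most $\delta$. Hence there are $a\in\mathbb R^n$ and $S\ge\sigma$ with $\mathbb P[a+S\xi\notin X]\le\delta$.

*From probability to expectation.* Both points $a\pm S\xi$ lie in $X$ with probability at least $1-2\delta>1/2$. In particular, $a\in X$. The corresponding vectors $S\xi$ span the coordinate subspace on which $S$ is positive. Indeed, a nonzero linear form on that subspace vanishes at $S\xi$ with probability at most $1/2$. So $\|\cdot\|_a$ is a finite seminorm there.

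Let $N=\|S\xi\|_a$ and $\rho=\mathbb EN$. If $\rho>1$, the Paley–Zygmund inequality and (4) give

$$2\delta\ge\mathbb P[N>1]\ge\tfrac12(1-1/\rho)^2 .$$

In all cases, therefore, $(1-2\sqrt\delta)\rho\le1$. Thus $s=(1-2\sqrt\delta)S$ satisfies (1).

*The robust box.* Given $z\in[-1,1]^n$, choose $g$ with $\langle g,sz\rangle=\|sz\|_a$ and $|\langle g,\cdot\rangle|\le\|\cdot\|_a$ on that subspace. Cauchy–Schwarz and the scalar case of (4) yield

$$\|sz\|_a\le\sqrt n\,\|sg\|_2\le\sqrt{2n}\;\mathbb E|\langle g,s\xi\rangle|\le\sqrt{2n}.$$

Hence $a+[-s,s]/\sqrt{2n}\subseteq X$. ∎

## APPENDIX II: PROOF OF THEOREM 1

**Lemma 2.** Let $F$ be a finite convex function and $D$ a set of coordinates. Independently, let each $i\in D$ be *corrective* with probability $\pi_i$, and *free* otherwise. Suppose that

$$0\le\alpha_i,\gamma_i\le s_i,\qquad(1-\pi_i)\alpha_i\le\pi_i\gamma_i .$$

Then

$$\mathbb E\max_z\min_uF(z+u)\le\mathbb EF((s\xi)_D).$$

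Here $z$ is supported on the free coordinates with $|z_i|\le\alpha_i$, and $u$ on the corrective ones with $|u_i|\le\gamma_i$. ⋄

*Proof.* We use induction on $|D|$, the empty case being trivial. Pick $i\in D$ and fix the roles of the other coordinates. With $z',u'$ ranging over those coordinates, set

$$G(t)=\max_{z'}\min_{u'}F(z'+u'+t\mathbf e_i).$$

Partial minimization over a convex set and pointwise maximization preserve convexity, so $G$ is convex.

If $i$ is free, the max–min equals $G(t_1)$ for some $t_1\in\{\pm\alpha_i\}$. If $i$ is corrective, it is at most $G(t_2)$ for any $|t_2|\le\gamma_i$. Take $t_2=-(1-\pi_i)t_1/\pi_i$. If $\pi_i=0$, then $t_1=0$, and we take $t_2=0$.

The law with masses $1-\pi_i$ and $\pi_i$ at $t_1$ and $t_2$ has mean zero and is supported in $[-s_i,s_i]$. On this interval $G$ lies below its chord, so

$$(1-\pi_i)G(t_1)+\pi_iG(t_2)\le\tfrac12G(s_i)+\tfrac12G(-s_i).$$

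Average over the other roles and apply the induction hypothesis to $F(\cdot\pm s_i\mathbf e_i)$. ∎

Take $(a,s)$ from Lemma 1. Users with $s_i=0$ receive a single point, and all the vectors in (3) vanish on their coordinates. We work on the remaining coordinates, where $\|\cdot\|=\|\cdot\|_a$ is finite. Fix $q$ and draw the schedule (2).

**Step 1: consecutive batches.** For $j\le r-1$, (2) gives

$$\mathbb P[J_i=j+1]\ge q_i\,\mathbb P[J_i=j].$$

Condition on all batches other than $B_j$ and $B_{j+1}$. This fixes $D_j=B_j\cup B_{j+1}$. Its members fall independently into $B_{j+1}$, with probabilities satisfying $\pi_i\ge q_i(1-\pi_i)$. Lemma 2 applies with $\alpha=qs$ and $\gamma=s$. For any finite convex $F$ determined by the conditioning,

$$\mathbb E\Big[\max_{z\in Z_j}\min_{u\in U_j}F(z+u)\ \Big|\ B_l,\ l\ne j,j+1\Big]\le\mathbb E_\xi F((s\xi)_{D_j}). \tag{5}$$

**Step 2: the corrections.** For a given schedule, define $\Psi_r=\Psi_{r+1}=\|\cdot\|$ and

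$$\Psi_j(y)=\max_{z\in Z_j}\min_{u\in U_j}\Psi_{j+2}(y+z+u),\qquad j=r-1,\dots,1 .$$

Each $\Psi_j$ is finite and convex, and depends only on $B_j,\dots,B_r$. Let $u^j$ minimize $\Psi_{j+2}(y^{j-2}+z^j+u)$ over $U_j$. Then $\Psi_{j+2}(y^j)\le\Psi_j(y^{j-2})$. Chaining these inequalities in each parity gives, for all choices of the users,

$$\|y^{r-1}\|+\|y^{r-2}\|\le\Psi_1(0)+\Psi_2(0). \tag{6}$$

**Step 3: averaging over schedules.** We claim that, for every fixed $y$ and $1\le j\le r+1$,

$$\mathbb E[\Psi_j(y)\mid R_j]\le\mathbb E_\xi\|y+(s\xi)_{R_j}\| .$$

For $j=r$ and $j=r+1$, this is Jensen's inequality. For smaller $j$, the function $\Psi_{j+2}$ is determined by the conditioning in (5). Hence

$$\mathbb E[\Psi_j(y)\mid R_j,R_{j+2}]\le\mathbb E\big[\Psi_{j+2}(y+(s\xi)_{D_j})\mid R_j,R_{j+2}\big].$$

Since the $J_i$ are independent, the law of $(B_{j+2},\dots,B_r)$ given $(R_j,R_{j+2})$ depends only on $R_{j+2}$. We may therefore apply the claim for $j+2$ at each point $y+(s\xi)_{D_j}$. As $R_j$ is the disjoint union of $D_j$ and $R_{j+2}$, this proves the claim for $j$.

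By Jensen's inequality and (1), $\mathbb E_\xi\|(s\xi)_R\|\le1$ for every set $R$. Thus $\mathbb E\Psi_1(0)\le1$ and $\mathbb E\Psi_2(0)\le1$.

**Step 4: the last batch.** Let $\omega=q^{r-1}$ and $b=q^rs$, and define

$$M=\max_{z\in Z_r}\ \min_{w\in[-b,b]}\|z-w\| .$$

Take $z\in Z_r$, and any $u$ supported outside $B_r$ with $|u|\le b$. Then $w=\omega z-u$ lies in $[-b,b]$, and $z-w=(\mathbf 1-\omega)z+u$.

Apply Lemma 2 to $F=\|\cdot\|^p$, with free set $B_r$ and

$$\pi=\mathbf 1-\omega,\qquad\alpha=(\mathbf 1-\omega)qs,\qquad\gamma=\omega qs=b .$$

Its balance condition holds with equality, and we obtain

$$\mathbb EM^p\le\mathbb E\|s\xi\|^p\qquad(p\ge1). \tag{7}$$

**Step 5: parts (a) and (b).** Given $b$ as in (a), set $q=(b/s)^{1/r}$. By Steps 3 and 4, some schedule has

$$\Psi_1(0)+\Psi_2(0)+M\le3 .$$

Fix that schedule. By (3) and (6), every outcome has the form $v=v'+w$, with $\|v'\|\le3$ and $w\in[-b,b]$. By convexity,

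$$\frac{3a+x^b+v}{4}=\frac34\Big(a+\frac{v'}3\Big)+\frac14(x^b+w)\in X .$$

Shifting and scaling the offers in this way gives a safe protocol. Its flexibility is $qs/4\ge\frac14b^{1/r}\bar\sigma^{1-1/r}$, which proves (a). Part (b) is the case $b=\bar\sigma/\sqrt{2n}$, which Lemma 1 allows.

**Step 6: part (c).** Take $q=(1-\eta)\mathbf 1$. Since $\|s_i\mathbf e_i\|\le1$, we have $\|z^r\|\le(1-\eta)|B_r|$. The expectation of this bound is at most $n(1-\eta)^r\le\eta$. By Step 3 and (6), some schedule guarantees $\|v\|\le2+\eta$ for all choices. Then $a+v/(2+\eta)\in X$, and the flexibility is $(1-\eta)s/(2+\eta)$. ∎

## APPENDIX III: PROOF OF THEOREM 2

(a) Assume $t>0$. Every offered interval lies in $[-1,1]$, so $t\le1$. Follow any run of the protocol, and let $N_j$ be the number of users still unserved after round $j$.

Safety requires the sum of the choices made so far to lie within $\pm(\theta n+N_j)$, whatever the answers in round $j$. The all-left and all-right answers give sums that differ by $2t(N_{j-1}-N_j)$. Hence $t(N_{j-1}-N_j)\le\theta n+N_j$, that is,

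$$\theta n+N_{j-1}\le(1+1/t)(\theta n+N_j).$$

Since $N_0=n$ and $N_r=0$,

$$1+1/\theta\le(1+1/t)^r. \tag{8}$$

The right side is at most $(2/t)^r$, so $t\le2\theta^{1/r}$.

(b) Each right endpoint is at least $-1+2t$. If every user picks it, safety requires $n(2t-1)\le\theta n$.

(c) Let $H$ be an orthogonal matrix with entries $\pm n^{-1/2}$. Put $\ell=\sqrt{2\ln(2n/\delta)}$ and $X=\{x:\|Hx\|_\infty\le\ell\}$. Hoeffding's inequality and a union bound give $\mathbb P[\xi\notin X]\le\delta$.

An affine protocol has outcomes $x^0+Lz$, with $z\in[-1,1]^n$. Here $L_{ii}=\beta_i$, because $c_i$ does not depend on $z_i$. Safety forces each row of $HL$ to have $\ell_1$-norm at most $\ell$. Therefore

$$\sum_i\beta_i=\mathrm{tr}(H^\top HL)\le n^{-1/2}\sum_{k,i}|(HL)_{ki}|\le\sqrt n\,\ell .\qquad∎$$

## APPENDIX IV: PROOF OF THEOREM 3

Let $W_n=X$ and $W_{k-1}=\mathrm{St}_kW_k$, so that $W_0=W$.

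(a) We claim that, after the choices $x_{\le k}$, the flexibilities $\beta_{>k}$ can be offered safely exactly when $(x_{\le k},\beta_{>k})\in W_k$. This is clear for $k=n$.

Assume it for $k$. A safe offer to user $k$ exists exactly when the fiber $\{t:(x_{<k},t,\beta_{>k})\in W_k\}$ contains an interval of length $2\beta_k$. By convexity, this means $(x_{<k},\beta_{\ge k})\in W_{k-1}$, which is the claim for $k-1$. The case $k=0$ is (a).

(b) The convex set $W$ is symmetric in every coordinate and has volume $\mathrm{vol}(X)$. So $2(W\cap\mathbb R_+^n)$ has that volume too.

Suppose the volume is positive, and let $\beta^\star$ maximize $\prod_i\beta_i$ on $W\cap\mathbb R^n_+$. First-order optimality gives $\sum_i\beta_i/\beta_i^\star\le n$ on this set. Comparing with the volume of that simplex,

$$2^{-n}\mathrm{vol}(X)\le\frac{n^n}{n!}\prod_i\beta_i^\star .$$

Equality holds for the $\ell_1$-ball, for which $W=X$.

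(c) Let $V_1,\dots,V_n$ be independent of each other and of $Y$. Take $V_i$ uniform on $\{0,\sigma_i\}$ in the first case, and uniform on $[0,\tau_i]$ in the second. In both cases, every nonempty compact interval $I$ satisfies

$$\mathbb P[Y_i\in I\mid Y_{<i}]\le\mathbb P[2V_i\le|I|].$$

Let $P_k=\mathbb P[(Y_{\le k},V_{>k})\in W_k]$. Condition on $Y_{<k}$ and $V_{>k}$, and let $I$ be the corresponding fiber of $W_k$. The event defining $P_k$ is $\{Y_k\in I\}$. The event defining $P_{k-1}$ is $\{I\ne\emptyset,\ 2V_k\le|I|\}$. Hence $P_{k-1}\ge P_k$, and

$$\mathbb P[V\in W]\ge\mathbb P[Y\in X]>\tfrac12 .$$

The vectors $V$ and $2\mathbb EV-V$ have the same law, so for some realization both lie in $W$. Their midpoint $\mathbb EV$, which is $\sigma/2$ or $\tau/2$, lies in $W$ as well. ∎

## APPENDIX V: PROOFS OF THEOREMS 4 AND 5

*Theorem 4.* Let $\Phi$ be the expected value of $F$ with the served users at their choices and the others at $x+2\beta\zeta$. Initially $\Phi=\mathbb EF(x+2\beta\zeta)$, and at the end $\Phi=F(\hat x)$. We show that $\Phi$ never increases.

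When user $i$ arrives, $\Phi$ is the mean of the convex function $\phi$ over $C=[x_i-2\beta_i,x_i+2\beta_i]$. We may assume $\beta_i>0$. For $0\le l\le|C|$, put

$$\phi^*(l)=\min_{c,\,c+l\in C}\max\{\phi(c),\phi(c+l)\}.$$

This is convex, being a partial minimum of a convex function. Moreover, $\phi^*(l)\le\lambda$ exactly when the interval $\{t\in C:\phi(t)\le\lambda\}$ is nonempty and has length at least $l$. Thus $\phi^*$ and $\phi$ have the same distribution, and hence the same mean.

Jensen's inequality gives $\phi^*(|C|/2)\le\Phi$. So $\phi\le\Phi$ on the offered interval. ∎

*Theorem 5.* We use the notation of Appendix II. As in Step 5, the outcome lies in $X$ whenever $v$ is within $\|\cdot\|$-distance $T$ of $[-b,b]$. By (1) and (4),

$$\rho_p:=(\mathbb E\|s\xi\|^p)^{1/p}\le\sqrt{2p}.$$

(a) Let $M_j=\max_{z\in Z_j}\min_{u\in U_j}\|z+u\|$. By (5) and Jensen's inequality, $\mathbb EM_j^p\le\rho_p^p$. For all choices, the distance from $v$ to $[-b,b]$ is at most $M_1+\dots+M_{r-1}+M$.

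This sum depends only on the schedule. By (7) and Minkowski's inequality, its $L_p$-norm is at most $r\rho_p$. By Markov's inequality, it exceeds $rC_p$ with probability at most $e^{-p}$.

(b) Fix the users' own randomness. By induction, $z^j$ is a function of $B_1,\dots,B_j$, while $u^j$ and $y^j$ are functions of $B_1,\dots,B_{j+1}$. For $-1\le j\le r-1$, put

$$\Phi_j=\mathbb E_\xi\|y^j+(s\xi)_{R_{j+2}}\|^p .$$

The conditioning in (5) fixes $y^{j-2}$ and $R_{j+2}$. Applying (5) to the function $w\mapsto\mathbb E_\xi\|y^{j-2}+w+(s\xi)_{R_{j+2}}\|^p$ gives $\mathbb E\Phi_j\le\mathbb E\Phi_{j-2}$ for $j\ge1$.

By Jensen's inequality, $\Phi_{-1}$ and $\Phi_0$ are at most $\rho_p^p$, and $\|y^j\|^p\le\Phi_j$. Together with (7), this shows that $\|y^{r-1}\|+\|y^{r-2}\|+M$ has $L_p$-norm at most $3\rho_p$. By (3), this sum bounds the distance from $v$ to $[-b,b]$. By Markov's inequality, it exceeds $3C_p$ with probability at most $e^{-p}$. ∎
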